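# Uncoordinated Superposition: Sharp Limits on Capacity Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network stores $n$ features in $m$ dimensions, their fractional dimensionalities sum to at most $m$. Trained toy models nearly saturate this bound. Saturation confines each feature to one eigenspace of the frame operator, and heavy-tailed weights have been suggested as evidence of the same localization in large models. We ask how much capacity can be reached when features are drawn independently from a common distribution, with no restriction on that distribution. The largest expected capacity is exactly $m(1-(1-1/m)^n)$, and only hashing onto orthogonal lines attains it. If the features are nearly orthogonal, or if the entries are i.i.d., the ceiling falls asymptotically to the Gaussian value $mn/(m+n-1)$. None of these bounds needs a moment assumption. Heavy tails in fact destroy capacity. For symmetric entries of tail index below $2$ and $n$ proportional to $m$, expected capacity is asymptotic to an explicit multiple of $\sqrt{mn/\log m}$.

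## 1. Introduction

A network in *superposition* has more features than dimensions, so its feature vectors overlap (Elhage et al., 2022). For $W\in\mathbb R^{m\times n}$ with columns $W_i$, the *fractional dimensionality* of a feature and the total *capacity* are

$$D_i=\frac{\|W_i\|^4}{\sum_{j=1}^n (W_i^\top W_j)^2},\qquad C(W)=\sum_{i=1}^n D_i,$$

with $D_i=0$ if $W_i=0$. Scherlis et al. (2022) proved that $C(W)\le m$, with equality exactly for orthogonal sums of tight frames spanning $\mathbb R^m$.

Ivanov et al. (2026) build a theory of feature geometry on this equality case. They observe $C\approx m$ in trained toy models, and they identify saturation with *spectral localization*: every feature is an eigenvector of $F=WW^\top$. For realistic models they suggest that localization is indicated by heavy-tailed weight statistics (Martin and Mahoney, 2021), by analogy with Anderson localization.

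This leaves two possible sources of saturation:

- **Coordination.** Each feature is placed in response to where the others are.
- **Marginal statistics.** Each feature has a favorable distribution, perhaps sparse or heavy-tailed, and the global structure follows without coordination.

The second explanation can be tested by keeping the distribution of a feature and sampling all features independently from it. We therefore ask: *how much capacity can independent features reach, and do heavy tails help?*

The table gives the answer as $m\to\infty$ with $n/m\to\rho\in(0,\infty)$. The first four rows are optimal over all distributions in their class.

| Ensemble | Limit of $\mathbb EC/m$ | At $\rho=2$ |
|---|---|---|
| i.i.d. features | $1-e^{-\rho}$ | 0.865 |
| i.i.d. features, most with no overlap above $1/r$, for an integer $r$ | $\rho\,\mathbb E\frac{r^2}{r^2+\mathrm{Poisson}(r^2\rho)}$ | 0.707 for $r=2$ |
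| i.i.d. nearly orthogonal features | $\rho/(1+\rho)$ | 0.667 |
| i.i.d. entries | $\rho/(1+\rho)$ | 0.667 |
| i.i.d. symmetric entries, tail index $2$ | $2\rho/(2+3\rho)$ | 0.5 |
| i.i.d. symmetric entries, tail index below $2$ | $0$ | 0 |

**The paper makes three contributions:**

- We find the exact maximum of expected capacity over i.i.d. features, together with all maximizers. We refine it under a constraint on overlaps, and show that exceeding it by a constant per feature is exponentially unlikely.
- We prove that the Gaussian is an optimal entry distribution. This holds exactly among Gaussian scale mixtures, up to an additive constant among symmetric laws, and asymptotically among all laws.
- We compute the capacity of heavy-tailed matrices and find a discontinuous transition at tail index $2$.

Earlier work computes interference for particular ensembles (Appendix D). We know of no previous sharp bound on capacity over all distributions.

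## 2. Motivating the Question

Consider three features in the plane. An equilateral triangle has capacity $2$. Independent Gaussian features have expected capacity $3/2$. Sending each feature to a random coordinate axis gives $7/4$. Theorem 1 will show that no distribution does better. Throughout the paper, $m,n\ge2$.

**2.1. Two Baselines**

Write $t_i=\|W_i\|^2$ and $u_i=W_i/\|W_i\|$, so that

$$D_1=\frac{t_1}{t_1+\sum_{j>1}(u_1^\top W_j)^2}.\tag{2.1}$$

For standard Gaussian entries, the two terms in the denominator are independent $\chi^2_m$ and $\chi^2_{n-1}$ variables. Hence $\mathbb EC=mn/(m+n-1)$.

Call a distribution on $\mathbb R^m\setminus\{0\}$ a *hashing law* if it gives probability $1/m$ to each of $m$ orthogonal lines through the origin. Signs and lengths are arbitrary. The dimensionalities on an occupied line sum to $1$, so $\mathbb EC=m(1-(1-1/m)^n)$.

These values are the ends of one family. For integers $1\le k\le m$, let $N\sim\mathrm{Binomial}(n-1,k/m)$ and define

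$$B_k(m,n)=n\,\mathbb E\frac{k}{k+N}=n\int_0^1k(1-v)^{k-1}\Big(1-\frac{kv}{m}\Big)^{n-1}dv.\tag{2.2}$$

Then $B_1$ is the hashing value and $B_m$ is the Gaussian value.

**2.2. Capacity and Localization**

Let $F=\sum_e\lambda_eP_e$ be the spectral decomposition on the image of $W$. Following Ivanov et al. (2026), a nonzero feature has spectral measure $\mu_i=\sum_e\|P_eu_i\|^2\delta_{\lambda_e}$ and leverage $\ell_i=W_i^\top F^+W_i$. Direct substitution gives

$$\sum_i\ell_i=\operatorname{rank}W,\qquad \frac{\ell_i}{D_i}=\mathbb E_{\mu_i}[\lambda]\;\mathbb E_{\mu_i}[\lambda^{-1}]\ge1.\tag{2.3}$$

Equality holds exactly when $\mu_i$ is a point mass. Capacity can therefore be lost through low rank or through delocalization. Hashing is perfectly localized but leaves dimensions empty. A Gaussian matrix has full rank but is delocalized. A universal ceiling must control every compromise between the two.

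## 3. Distribution-Free Tools

For a matrix with i.i.d. columns, define

$$\psi(u,s)=\mathbb E\,e^{-s(u^\top W_2)^2}\qquad(\|u\|=1,\ s>0).$$

The letters $\xi,\xi',\xi_l$ denote exponential variables of mean $1$, independent of each other and of everything else.

**Exponential Clocks:** The identity $t/(t+z)=\mathbb Ee^{-\xi z/t}$ turns the sum in (2.1) into a product of independent factors.

**Lemma 3.1 (Clock Formula).** *If $W$ has i.i.d. columns, then*

$$\mathbb ED_1(W)=\mathbb E\big[\psi(u_1,\xi/t_1)^{n-1};\,t_1>0\big].\tag{3.1}$$

*If $\psi(u,s)\le\Psi(s)$ for all unit $u$, then every fixed $L\in\mathbb R^{m\times m}$ satisfies*

$$\mathbb ED_1(LW)\le\int_0^\infty\mathbb E[t_1e^{-st_1}]\,\Psi(s)^{n-1}ds.\tag{3.2}$$

*Proof.* For (3.1), apply the identity to (2.1) and condition on $(W_1,\xi)$. For (3.2), suppose $LW_1\neq0$ and let $v$ be the unit vector along $L^\top LW_1$. Then

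$$D_1(LW)=\frac{(v^\top W_1)^2}{\sum_j(v^\top W_j)^2}\le\frac{t_1}{t_1+\sum_{j>1}(v^\top W_j)^2}.$$

Since $v$ depends only on $W_1$, the same conditioning applies. ∎

**Trace Integration:** Assume $W_1\ne0$ almost surely and drop the subscript. Think of the feature as arriving at time $\xi/t$, and set

$$A(s)=\mathbb E\big[(1-e^{-st})uu^\top\big],\qquad \Sigma=\mathbb E[uu^\top],\qquad G=u^\top A(\xi/t)\,u.$$

Thus $G\in[0,1]$ measures a feature's expected squared overlap with earlier arrivals. Length and direction may be dependent, so the matrices $A(s)$ need not commute. Passing to a spectral measure removes this difficulty.

**Lemma 3.2 (Uniform Comparison).** *Let $\varphi$ be continuous, convex and nonincreasing on $[0,1]$, and let $\Phi(x)=\int_0^x\varphi$. With $U$ uniform on $[0,1]$,*

$$\mathbb E\varphi(G)\le\operatorname{tr}\Phi(\Sigma)\le m\Phi(1/m)=\mathbb E\varphi(U/m).$$

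*Proof.* Jensen's inequality for the spectral measure of $A(s)$ at $u$ gives $\varphi(u^\top A(s)u)\le u^\top\varphi(A(s))u$. Also $A'(s)=\mathbb E[te^{-st}uu^\top]$ for $s>0$. Therefore

$$\mathbb E\varphi(G)=\int_0^\infty\mathbb E\big[te^{-st}\varphi(u^\top A(s)u)\big]ds\le\int_0^\infty\operatorname{tr}\big(\varphi(A(s))A'(s)\big)ds.$$

The last integrand is the derivative of $\operatorname{tr}\Phi(A(s))$. This follows from cyclicity of the trace for polynomial $\varphi$, and from uniform approximation in general. Since $A(0)=0$ and $A(\infty)=\Sigma$, the integral is $\operatorname{tr}\Phi(\Sigma)$. Finally, $\Phi$ is concave and $\operatorname{tr}\Sigma=1$. ∎

**Symmetric Sums:** When the entries are i.i.d. copies of a variable $x$, put $q(s)=\mathbb E(1-e^{-sx^2})$. The next estimate does the work usually done by additivity of variance (Pf. in B.1).

**Lemma 3.3 (Approximate Additivity).** *Suppose $x$ is symmetric. Let $H=\sum_{a=1}^m q(su_a^2)$, where $u_a$ are the coordinates of $u$, and let $h=\min(H,1/64)$. Then*

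$$h-6h^2\le1-\psi(u,s)\le H.$$

## 4. Solving the Uncoordinated Model

### 4.1. Hashing is the Ceiling for Independent Features

In this subsection the columns of $W$ are i.i.d. and almost surely nonzero.

**Theorem 1 (Hashing Ceiling).** *For every feature distribution,*

$$\mathbb EC(W)\le\operatorname{tr}\big(I-(I-\Sigma)^n\big)\le m\Big(1-\Big(1-\frac1m\Big)^n\Big).$$

*The expected capacity equals the right-hand side if and only if the distribution is a hashing law.*

*Proof.* For $c\in[0,1]$ and $y>0$, concavity gives

$$1-e^{-cy}\ge c(1-e^{-y}),\tag{4.1}$$

with strict inequality when $0<c<1$. Take $c=(u^\top u_2)^2$ and $y=st_2$, and average over $W_2$. This gives $\psi(u,s)\le1-u^\top A(s)u$. By Lemma 3.1,

$$\mathbb EC\le n\,\mathbb E(1-G)^{n-1}.$$

Both bounds now follow from Lemma 3.2 with $\varphi(x)=n(1-x)^{n-1}$ and $\Phi(x)=1-(1-x)^n$.

Suppose equality holds throughout. Strict concavity of $\Phi$ forces $\Sigma=I/m$. Strictness in (4.1) forces $(u_1^\top u_2)^2\in\{0,1\}$ almost surely. By continuity, any two points in the support of $u_1$ are then parallel or orthogonal. The support thus lies on orthogonal lines, and $\Sigma=I/m$ says that there are $m$ lines of equal probability. The converse was computed in Section 2.1. ∎

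Hashing reaches the ceiling by giving different features the same line. Recovery guarantees for superposition usually require small overlaps instead (Ivanitskiy et al., 2026). To measure the cost of that requirement, let

$$N_k=\#\{i:\ (u_i^\top u_j)^2>1/k\text{ for some }j\ne i\}.$$

**Theorem 2 (Coherence Trade-off).** *For every integer $1\le k\le m$,*

$$\mathbb EC(W)\le B_k(m,n)+2(k-1)\,\mathbb EN_k.$$

**Corollary 3 (Optimality of Sparse and Gaussian Codes).** *Let $m\to\infty$ and $n/m\to\rho\in(0,\infty)$, with the distribution allowed to depend on $m$.*

1. *If $\mathbb EN_k=o(m)$ for a fixed $k$, then*
$$\limsup\frac{\mathbb EC}{m}\le\rho\,\mathbb E\frac{k}{k+\mathrm{Poisson}(k\rho)}.$$
*For $k=r^2$, this is attained by placing independent signs on $r$ uniformly chosen distinct coordinates.*
2. *If $\mathbb EN_k=o(m)$ for every fixed $k$, then $\limsup\mathbb EC/m\le\rho/(1+\rho)$. Gaussian features attain this bound.*

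Both are proved in A.1. An expectation bound leaves open the possibility of frequent lucky draws, which the next result excludes (Pf. in A.2).

**Theorem 4 (No Saturation by Chance).** *For each $\delta>0$ there is $c>0$ such that, for all $m,n$ and all feature distributions,*

$$\mathbb P\big(C(W)>B_1(m,n)+\delta n\big)\le c^{-1}e^{-cn}.$$

This gives a quantitative meaning to coordination. Suppose a training procedure outputs a matrix with law $\mathsf P$, and that $C>B_1+\delta n$ with probability at least $1/2$. Apply the data processing inequality to this event. For every distribution $\nu$ on nonzero vectors,

$$\mathrm{KL}(\mathsf P\,\|\,\nu^{\otimes n})\ge\tfrac12(cn+\log c)-\log2.$$

At a fixed ratio $n/m$, approaching saturation therefore requires a divergence of order $n$ from every i.i.d. model.

### 4.2. The Gaussian is the Ceiling for Independent Entries

Sparse or heavy-tailed entries produce many large overlaps, so Corollary 3(2) does not apply to them. They obey the Gaussian ceiling nonetheless (Pf. in B.2–B.4).

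A *Gaussian scale mixture* is a variable $\sigma g$, where $g$ is standard Gaussian and $\sigma\ge0$ is independent of $g$. Examples include the symmetric stable, Student, Laplace and Bernoulli–Gaussian laws.

**Theorem 5 (Gaussian Ceiling).** *Let $X\in\mathbb R^{m\times n}$ have i.i.d. entries distributed as $x$, and fix any $L\in\mathbb R^{m\times m}$.*

1. *If $x$ is a Gaussian scale mixture, and $R$ is diagonal with i.i.d. diagonal entries independent of $X$, then*
$$\mathbb EC(LXR)\le\frac{mn}{m+n-1}.$$
2. *If $x$ is symmetric, then $\mathbb EC(LX)\le\frac{mn}{m+n-1}+K$ for an absolute constant $K$.*
3. *As $m+n\to\infty$, uniformly over all laws of $x$,*
$$\mathbb EC(X)\le(1+o(1))\frac{mn}{m+n-1}.$$

Part 1 allows heavy tails in the entries, in the feature norms and in the spectrum of $L$, all at once. The constant in part 2 cannot be zero. For random signs, $D_1=m/(m+Z)$ with $Z$ nonconstant of mean $n-1$, so Jensen's inequality gives $\mathbb EC>B_m$.

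### 4.3. Heavy Tails Destroy Capacity

Theorem 5 says that heavy tails give no leading-order gain. We can also determine how much they lose (Pf. in C).

**Theorem 6 (Tail Trichotomy).** *Let $X$ have i.i.d. entries with a fixed symmetric law. Let $m\to\infty$ and $n/m\to\rho\in(0,\infty)$.*

1. *If $0<\mathbb Ex^2<\infty$, then $\mathbb EC(X)\sim\dfrac{mn}{m+n}$.*
2. *If $\mathbb P(|x|>r)\sim cr^{-2}$ with $c>0$, then $\mathbb EC(X)\sim\dfrac{2mn}{2m+3n}$.*
3. *If $\mathbb P(|x|>r)\sim cr^{-\alpha}$ with $c>0$ and $0<\alpha<2$, then*
$$\mathbb EC(X)\sim\frac{\sqrt\pi\;\Gamma(1-\alpha/4)}{2\sqrt{\Gamma(1-\alpha/2)}}\,\sqrt{\frac{mn}{\log m}}.$$

The logarithm has a simple source. A heavy-tailed feature keeps most of its norm in a few coordinates, but its many small coordinates meet the largest entries of other features. Each dyadic scale of coordinates contributes about equally to the risk of such a collision, and there are on the order of $\log m$ scales.

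**Corollary 7 (Heavy-Tailed Features are Broadband).** *In case 3, suppose $x$ has no atoms and let $1\le\kappa_m=o(\sqrt{\log m})$. The features whose spectral measure is supported in some interval $[\lambda,\kappa_m\lambda]$ carry, in expectation, a vanishing fraction of the total leverage.*

*Proof.* The total leverage is $\operatorname{rank}X=\min(m,n)$ almost surely. By (2.3), each such feature has $\ell_i\le\kappa_mD_i$. Their expected leverage is thus at most $\kappa_m\mathbb EC=o(m)$. ∎

## 5. Limitations and Conclusion

At a fixed ratio of features to dimensions, no feature distribution produces saturation on its own. The ceilings also help to interpret experiments. The sweep of Ivanov et al. (2026) uses $n=1024$ and $16\le m\le512$. At $m=16$, an untrained Gaussian matrix already has expected capacity above $0.985m$. At $m=512$, no i.i.d. ensemble exceeds $0.866m$. Near-saturation is therefore much stronger evidence of learned structure at the wide end of that sweep.

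Trained matrices have dependent columns and may well be localized. Our results show only that their tails cannot establish this. Corollary 7 concerns the full support of $\mu_i$, so it rules out neither a large atom in $\mu_i$ nor Anderson localization of eigenvectors. The decay in Theorem 6 is slow, and we give no convergence rate. For fixed $k$, we have shown Theorem 2 to be asymptotically sharp only when $k$ is a square. We have not treated general matrices with i.i.d. rows.

## 6. Impact Statement

This is a mathematical study of a diagnostic used in interpretability. It supplies baselines that can help prevent a property of random weights from being read as learned structure. It introduces no models or data.

# Appendix

## A. Independent Features

### A.1. Proofs of Theorem 2 and Corollary 3

*Step 1 (remove large overlaps).* For $z,y\ge0$, inequality (4.1) and monotonicity give

$$1-e^{-zy}\ge\min(z,1)(1-e^{-y})\ge z(1-e^{-y})-(z-1)_+.$$

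Take $z=k(u^\top u_2)^2$ and $y=st_2/k$. With $p(u)=\mathbb P((u^\top u_2)^2>1/k)$, we obtain

$$\psi(u,s)\le1-k\,u^\top A(s/k)u+(k-1)p(u).$$

Let $\varphi(x)=(1-kx)_+^{n-1}$. The map $x\mapsto x^{n-1}$ is $(n-1)$-Lipschitz on $[0,1]$, so

$$\psi(u,s)^{n-1}\le\varphi\big(u^\top A(s/k)u\big)+\min\{1,(k-1)(n-1)p(u)\}.$$

Since $\min(1,y)\le2(1-e^{-y})$, the last term is at most $2(k-1)\big(1-(1-p(u))^{n-1}\big)$. At $u=u_1$, this bound has mean $2(k-1)\mathbb EN_k/n$. By Lemma 3.1, it remains to prove

$$\mathbb E\,\varphi\big(u_1^\top A(\xi/(kt_1))u_1\big)\le B_k/n.\tag{A.1}$$

*Step 2 (split the clock).* The variable $\xi/k$ has the law of $\min_{l\le k}\xi_l$. Moreover, $A(s)$ increases with $s$ and $\varphi$ is nonincreasing. The left side of (A.1) is therefore $\mathbb E\max_lY_l$, where

$$Y_l=\varphi\big(u_1^\top A(\xi_l/t_1)u_1\big).$$

These variables are i.i.d. given $W_1$, so Jensen's inequality gives

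$$\mathbb P(\max_lY_l\le y)=\mathbb E\big[\mathbb P(Y_1\le y\mid W_1)^k\big]\ge\mathbb P(Y_1\le y)^k.$$

Hence $\mathbb E\max_lY_l\le\mathbb E\max_l\varphi(G_l)$, where $G_1,\dots,G_k$ are independent copies of $G$.

For fixed $a$, the function $\max(a,\varphi)$ is continuous, convex and nonincreasing. Lemma 3.2 thus lets us replace the $G_l$, one at a time, by independent variables $U_l/m$. The resulting upper bound is $\mathbb E\varphi(\min_lU_l/m)$, which equals $B_k/n$ by (2.2). This proves Theorem 2.

*Step 3 (limits and sharpness).* Poisson convergence in (2.2) gives the first bound of Corollary 3. Letting $k\to\infty$ gives the second.

Now let $k=r^2$. A random $r$-element support meets a fixed one in exactly one coordinate with probability $k/m+O(m^{-2})$. In that case the squared overlap is $1/k$. The supports meet in two or more coordinates with probability $O(m^{-2})$. Thus $\mathbb EN_k=O(1)$, and $k\sum_{j>1}(u_1^\top u_j)^2$ converges in law to $\mathrm{Poisson}(k\rho)$. All norms are equal, so (2.1) shows that the first bound is attained.

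For Gaussian features and fixed $k$, $p(u)$ is exponentially small in $m$. Hence $\mathbb EN_k\to0$, while $\mathbb EC/m=B_m/m\to\rho/(1+\rho)$. ∎

### A.2. Proof of Theorem 4

A single very long column can change $C$ by almost $m$, so bounded differences do not apply directly. We first discard such columns.

It suffices to prove the theorem with $O(\delta)n$ in place of $\delta n$, for $\delta<1/10$ and $n$ large in terms of $\delta$. Call an event *overwhelming* if it fails with probability at most $e^{-c(\delta)n}$.

Let $\nu$ be the feature distribution and put $d(n)=B_1(m,n)/n\le1$. Since $B_1$ increases with $n$,

$$d(n')\le d(n)+(n-n')/n'\qquad(n'\le n).\tag{A.2}$$

For a list $S$ of vectors, define

$$g(w;S)=\frac{\|w\|^4}{\|w\|^4+\sum_{v\in S}(w^\top v)^2},\qquad Q(S)=\int g(w;S)\,d\nu(w)\in[0,1].$$

The decrement $\Delta(v\mid S)=Q(S)-Q(S\cup v)$ is nonnegative. By convexity of $z\mapsto a/(a+z)$, it can only decrease as $S$ grows.

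*Claim.* If $S$ is an i.i.d. sample of size $N\in[(1-\delta)n,n)$, then $Q(S)\le d(n)+O(\delta)$ with overwhelming probability.

Call $v$ *influential* for a list $T$ if $\Delta(v\mid T)>4/(\delta^2N)$. Let $T_j$ consist of the first $j$ samples, and let $p_j$ be the $\nu$-measure of the vectors influential for $T_j$. The sequence $p_j$ is nonincreasing. Because $Q\in[0,1]$, at most $\delta^2N/4$ samples are influential for the list of their predecessors.

Put $l=\lceil\delta N\rceil$. If $p_l>\delta$, the conditional probabilities of the first $l$ of these events sum to more than $\delta^2N$, although at most $\delta^2N/4$ of them occur. Azuma's inequality therefore shows that $p_l\le\delta$ with overwhelming probability.

Condition on such a list $T=T_l$. Let $S'$ consist of the later samples that are not influential for $T$. With overwhelming probability its size is $N'\ge(1-3\delta)N$. Condition also on the positions of these samples. They are then i.i.d. from $\nu'$, the law $\nu$ conditioned on not being influential for $T$. This law is within $\delta$ of $\nu$ in total variation. Theorem 1 for $\nu'$ and (A.2) give

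$$\mathbb EQ(T\cup S')\le\mathbb EQ(S')\le d(N'+1)+\delta\le d(n)+O(\delta).$$

Changing one entry of $S'$ changes $Q(T\cup S')$ by at most $4/(\delta^2N)$. By McDiarmid's inequality, $Q(T\cup S')$ exceeds its mean by $\delta$ with probability at most $e^{-\delta^6N/8}$. Since $Q(S)\le Q(T\cup S')$, the claim follows.

Finally, divide the features into at most $2/\delta$ blocks, each of size between $\delta n/2$ and $\delta n$. Fix a block and let $S$ be its complement. For $i$ in the block, $D_i\le g(W_i;S)$. Given $S$, these upper bounds are i.i.d. in $[0,1]$ with mean $Q(S)$. The claim and Hoeffding's inequality bound their average by $d(n)+O(\delta)$ with overwhelming probability. A union bound over the blocks finishes the proof. ∎

## B. Independent Entries

Let $f(y)=1-e^{-y^2}$ and $\theta\sim N(0,2)$. Then $f(y)=\mathbb E_\theta(1-\cos\theta y)$, and

$$1-\cos\theta y\le\min\Big(2,\frac{\theta^2y^2}{2}\Big)\le\Big(2+\frac{\theta^2}2\Big)\frac{y^2}{1+y^2}\le\Big(2+\frac{\theta^2}2\Big)f(y).\tag{B.1}$$

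We also use $\mathbb E(2+\theta^2/2)^2=11$. From here on, $x_1,\dots,x_m$ are the entries of one column, $t=\sum_ax_a^2$, and $u_a$ denotes a coordinate of $u$.

### B.1. Proof of Lemma 3.3

Put $y_a=\sqrt s\,u_ax_a$, $\gamma_a(\theta)=\mathbb E(1-\cos\theta y_a)\in[0,2]$ and $\gamma=\sum_a\gamma_a$. Symmetry and independence give $\psi=\mathbb E_\theta\prod_a(1-\gamma_a)$. We have

$$1-\gamma\le\prod_a(1-\gamma_a)\le1-\gamma+\gamma^2/2.$$

The left inequality follows by induction from $1-vw\le(1-v)+(1-w)$ on $[-1,1]^2$. For the right inequality there are three cases:

- If every $\gamma_a\le1$, the product is at most $e^{-\gamma}$.
- If exactly one exceeds $1$, the product is nonpositive.
- Otherwise $\gamma>2$, and the right side exceeds $1$.

Now $\mathbb E_\theta\gamma=H$, and (B.1) gives $\mathbb E_\theta\gamma^2\le11H^2$. Hence

$$H-6H^2\le1-\psi\le H.\tag{B.2}$$

This proves the lemma when $H\le1/12$, since $v-6v^2$ increases on $[0,1/12]$.

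Suppose $H>1/12$. Either one term $q(su_a^2)$ is at least $1/24$, or some set of terms has total in $[1/24,1/12]$. In the second case, apply (B.2) to that set; its proof did not use $\|u\|=1$. Either way, some partial sum $S'$ of $S=\sum_ay_a$ has $\mathbb Ef(S')\ge1/32$.

The remainder $S-S'$ is symmetric and independent of $S'$. Given $S'$, we therefore have $|S|\ge|S'|$ with probability at least $1/2$. Thus $1-\psi=\mathbb Ef(S)\ge1/64$. ∎

Since $q$ is concave and $q(0)=0$, every unit $u$ has $H\ge q(s)$. For symmetric $x$ it follows that

$$\psi(u,s)\le\Psi_0(q(s)),\qquad \Psi_0(q):=1-\bar q+6\bar q^{\,2},\quad \bar q=\min(q,1/64).\tag{B.3}$$

### B.2. Proof of Theorem 5(1)

Conditioning on the scales $\sigma_a$ and using convexity,

$$\mathbb Ee^{-s(u^\top X_1)^2}=\mathbb E\Big(1+2s\sum_au_a^2\sigma_a^2\Big)^{-1/2}\le\mathbb E(1+2s\sigma^2)^{-1/2}=1-q(s).$$

For $W=XR$, let $z(s)=\mathbb Ee^{-s\|W_1\|^2}=\mathbb E\big[(1-q(sR_{11}^2))^m\big]$. Jensen's inequality gives

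$$\psi(u,s)\le\mathbb E\big[1-q(sR_{11}^2)\big]\le z(s)^{1/m}.$$

By (3.2),

$$\mathbb ED_1(LXR)\le\int_0^\infty-z'(s)\,z(s)^{(n-1)/m}ds\le\int_0^1z^{(n-1)/m}dz=\frac m{m+n-1}.\qquad∎$$

### B.3. Proof of Theorem 5(2)

Checking the cases $q\le1/64$ and $q>1/64$ shows that, on $[0,1]$,

$$1-q\le\Psi_0(q)\le\min\big(1-q+64q^2,\ e^{-q/71}\big).$$

Use (B.3) in (3.2). Since $\mathbb Ee^{-st}=(1-q(s))^m$, a change of variables gives

$$\begin{aligned}\mathbb ED_1(LX)&\le\int_0^1m(1-q)^{m-1}\Psi_0(q)^{n-1}dq\\&\le\frac m{m+n-1}+64m(n-1)\int_0^\infty q^2e^{-(m+n-3)q/71}dq.\end{aligned}$$

After multiplication by $n$, the last term is $O(mn^2/(m+n)^3)=O(1)$. ∎

### B.4. Proof of Theorem 5(3)

Consider any sequence of dimensions and laws, with $x$ not identically zero. If $n/m\to0$ or $n/m\to\infty$, the bound $C\le\min(m,n)$ suffices. Passing to a subsequence, we may assume $n/m\to\rho\in(0,\infty)$. We must show that $\limsup\mathbb ED_1\le1/(1+\rho)$.

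By (3.1) and exchangeability of the coordinates,

$$\mathbb ED_1=m\int_0^\infty\mathbb E\big[x_1^2e^{-st}\psi(u,s)^{n-1}\big]ds.$$

For given $s$, let $w$ have independent coordinates. Relative to the law of $x$, give $w_1$ density proportional to $x^2e^{-sx^2}$, and give the other coordinates density proportional to $e^{-sx^2}$. The normalizing constants are $q'(s)$ and $1-q(s)$. Substituting $\omega=mq(s)$ yields

$$\mathbb ED_1=\int_0^{m\mathbb P(x\ne0)}\Big(1-\frac\omega m\Big)^{m-1}J_m(\omega)\,d\omega,\qquad J_m(\omega)=\mathbb E\big[\psi(w/\|w\|,s)^{n-1}\big].$$

Set $J_m=0$ outside this range. The integrand is at most $e^{-\omega/2}$. By the reverse Fatou lemma, it is enough to prove $\limsup J_m(\omega)\le e^{-\rho\omega}$ for each fixed $\omega>0$.

Rescale $x$ so that $s=1$. Write $q=\omega/m$ and $b=\mathbb E[xe^{-x^2}]$. Every subsequence has a further subsequence falling under one of two cases.

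*Case 1: $mb^2\to0$.* Let $\chi$ be the characteristic function of $x$. Treating $|x|\le1$ and $|x|>1$ separately gives

$$|\sin\theta x-\theta xe^{-x^2}|=O\big((1+|\theta|^3)f(x)\big).$$

Thus $\mathbb E_\theta(\operatorname{Im}\chi)^2=O(b^2+q^2)$. Also $\mathbb E_\theta(1-\operatorname{Re}\chi)^2\le11q^2$ by (B.1). For an independent copy $x'$ of $x$,

$$q^\circ:=\mathbb Ef(x-x')=2q-\mathbb E_\theta(1-\operatorname{Re}\chi)^2-\mathbb E_\theta(\operatorname{Im}\chi)^2=\frac{2\omega+o(1)}m.$$

Apply Cauchy–Schwarz, and then (B.3) to the symmetric variable $x-x'$. For large $m$ and all unit $u$,

$$\psi(u,1)^2\le\mathbb E_\theta\prod_a|\chi(\theta u_a)|^2\le1-q^\circ+6(q^\circ)^2.$$

Hence $J_m(\omega)\le e^{-\rho\omega}+o(1)$.

*Case 2: $mb^2\ge\delta>0$.* The coordinates $w_2,\dots,w_m$ have mean $\tilde b=b/(1-q)$ and second moment $v\le q/(1-q)=O(1/m)$. In particular, $\tilde b\to0$. Cauchy–Schwarz gives $b^2\le\mathbb E[x^2e^{-x^2}]$, so

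$$\mathbb Ew_1^2=\frac{\mathbb E[x^4e^{-x^2}]}{\mathbb E[x^2e^{-x^2}]}\le\frac{2q}{b^2}=O(1).$$

Therefore $\|w\|$ and $\sum_aw_a-(m-1)\tilde b$ are bounded in probability. It follows that $\tilde b\sum_aw_a\ge\delta/2$ with probability tending to $1$. So for each $\varepsilon>0$ there is $\eta>0$ such that, for large $m$, the vector $u=w/\|w\|$ satisfies $\tilde b\sum_au_a\ge2\eta$ with probability at least $1-\varepsilon$.

Fix such a $u$, and let $\tilde X$ have $m$ i.i.d. coordinates distributed as $w_2$. Then $u^\top\tilde X$ has mean at least $2\eta$ and variance at most $v$. By Chebyshev's inequality,

$$\begin{aligned}1-\psi(u,1)&\ge\mathbb E\big[e^{-\|X_2\|^2}f(u^\top X_2)\big]=(1-q)^m\,\mathbb Ef(u^\top\tilde X)\\&\ge(1-q)^mf(\eta)(1-v/\eta^2).\end{aligned}$$

The right side tends to $e^{-\omega}f(\eta)>0$. Thus $\limsup J_m(\omega)\le\varepsilon$ for every $\varepsilon>0$. ∎

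## C. Heavy Tails

We prove Theorem 6. Capacity is scale invariant, so assume $\mathbb Ex^2=1$ in case 1 and $c=1$ in the other cases. Put $y_a=x_a^2$ and $\beta=\alpha/2$.

### C.1. Reduction to One Column

At the point $(u,s)=(X_1/\|X_1\|,\xi/t)$ used in (3.1), the quantity in Lemma 3.3 is

$$H=\sum_aq(\xi y_a/t^2).$$

Fix $\varepsilon\in(0,1/64)$. Applying that lemma separately for $H\le\varepsilon$ and $H>\varepsilon$ gives

$$e^{-(1+\varepsilon)nH}-e^{-\varepsilon n}\le\psi^{n-1}\le e^{-(1-6\varepsilon)(n-1)H}+e^{-\varepsilon(n-1)/2}.\tag{C.1}$$

From $q(s)=s\int_0^\infty e^{-sy}\,\mathbb P(x^2>y)\,dy$, the three cases have respectively

$$q(s)\sim s,\qquad q(s)\sim s\log(1/s),\qquad q(s)\sim\Gamma(1-\beta)s^\beta\qquad(s\to0).\tag{C.2}$$

Outside an event of probability $O(1/m)$, $t$ is at least a constant multiple of $m$ and $\xi\le\sqrt m$. Every argument of $q$ in $H$ is then at most $\xi/t=O(m^{-1/2})$. We may thus substitute (C.2) into $H$ at the cost of a uniform factor $1+o(1)$.

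### C.2. Finite Variance and the Critical Index

In case 1, $nH=(1+o(1))n\xi/t$, which tends to $\rho\xi$ in probability. By (C.1), $\mathbb ED_1\to\mathbb Ee^{-\rho\xi}=1/(1+\rho)$.

In case 2, with $0\log0=0$,

$$H=(1+o(1))\,\frac\xi t\Big(2\log t-\log\xi-\frac1t\sum_ay_a\log y_a\Big).$$

With probability tending to $1$, no $y_a$ exceeds $M=m\sqrt{\log m}$. Truncated at $M$, the variables $y_a$ and $y_a\log y_a$ have means asymptotic to $\log m$ and $\frac12\log^2m$. Their second moments are $O(M)$ and $O(M\log^2m)$. Chebyshev's inequality gives, in probability,

$$\frac t{m\log m}\to1,\qquad\frac{\sum_ay_a\log y_a}{m\log^2m}\to\frac12.$$

Thus $nH\to\frac32\rho\xi$ in probability, and $\mathbb ED_1\to1/(1+\frac32\rho)$. Multiplying by $n$ proves cases 1 and 2.

### C.3. Index Below Two

Here

$$H=(1+o(1))\,\Gamma(1-\beta)\,\xi^\beta t^{-2\beta}\sum_ay_a^\beta.$$

*Step 1 (the logarithm).* We have $\mathbb P(y_a^\beta>r)\sim1/r$. Truncating these variables at $m\log m$ changes their sum with probability $O(1/\log m)$. The truncated sum has mean $(1+o(1))m\log m$ and variance $O(m^2\log m)$. So $\sum_ay_a^\beta$ lies within a factor $1\pm\varepsilon$ of $m\log m$, except with probability $O_\varepsilon(1/\log m)$.

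Define

$$Z=t^\beta/m,\qquad\Lambda_m=\rho\,\Gamma(1-\beta)\log m,\qquad I_m(\Lambda)=\mathbb E\,e^{-\Lambda\xi^\beta/Z^2},$$

where the exponential is $0$ when $Z=0$. For large $m$, (C.1) gives

$$I_m\big((1+8\varepsilon)\Lambda_m\big)-O_\varepsilon\Big(\frac1{\log m}\Big)\le\mathbb ED_1\le I_m\big((1-8\varepsilon)\Lambda_m\big)+O_\varepsilon\Big(\frac1{\log m}\Big).\tag{C.3}$$

*Step 2 (the tail of $Z$).* We claim that

$$\sup_{m,\,z>0}z\,\mathbb P(Z>z)<\infty,\qquad z\,\mathbb P(Z>z)\to1\quad\text{as }m,z\to\infty.\tag{C.4}$$

For all $r>0$, we have $\mathbb P(y_a>r)=O(r^{-\beta})$ and $\mathbb E[y_a;y_a\le r]=O(r^{1-\beta})$. Take $r=(mz)^{1/\beta}$, so that $Z>z$ means $t>r$. A union bound and Markov's inequality give

$$\mathbb P(t>r)\le m\,\mathbb P(y_1>r)+\frac mr\,\mathbb E[y_1;y_1\le r]=O(1/z).$$

For the limit, the lower bound is $\mathbb P(\max_ay_a>r)\sim1/z$. For the upper bound, fix $\eta,\delta\in(0,1)$. If $t>r$, one of three events occurs:

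- Some term exceeds $(1-\eta)r$. This has probability $((1-\eta)^{-\beta}+o(1))/z$.
- Two terms exceed $\delta r$. This has probability $O(\delta^{-2\beta}z^{-2})$.
- The terms of size at most $\delta r$ sum to more than $\eta r$. This has probability $O(\delta^{1-\beta}/(\eta z))$.

Let $m,z\to\infty$, then $\delta\to0$, and then $\eta\to0$. This proves (C.4).

*Step 3 (the constant).* Using a second exponential variable,

$$I_m(\Lambda)=\mathbb P\big(Z>(\Lambda\xi^\beta/\xi')^{1/2}\big).$$

Condition on $\xi,\xi'$ and apply (C.4). By dominated convergence, as $m,\Lambda\to\infty$,

$$\sqrt\Lambda\,I_m(\Lambda)\to\mathbb E\big[(\xi')^{1/2}\xi^{-\beta/2}\big]=\frac{\sqrt\pi}2\,\Gamma(1-\beta/2).$$

The errors in (C.3) are $o(\Lambda_m^{-1/2})$. Letting $\varepsilon\to0$ therefore gives

$$\mathbb ED_1\sim\frac{\sqrt\pi\;\Gamma(1-\beta/2)}{2\sqrt{\rho\,\Gamma(1-\beta)\log m}}.$$

Since $\mathbb EC=n\,\mathbb ED_1$ and $n/\sqrt\rho\sim\sqrt{mn}$, case 3 follows. ∎

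## D. Related Work

- **Elhage et al. (2022), Scherlis et al. (2022), Ivanov et al. (2026): Capacity and Localization.** These papers introduce fractional dimensionality, prove the deterministic capacity bound and describe its equality case. The per-feature spectral measure, identity (2.3) and the proposed link with heavy tails come from Ivanov et al. Our bounds replace the deterministic ceiling with the sharp one under independence.

- **Tse and Hanly (1999): Random Spreading.** The ratio $D_i/(1-D_i)$ is the noiseless signal-to-interference ratio of a matched filter in CDMA. Their large-system analysis gives $D_i\to1/(1+\rho)$ for centered i.i.d. entries with a finite fourth moment. Case 1 of Theorem 6 is essentially this classical result and is included for comparison. Theorem 5 shows that the value is extremal among all entry laws.

- **Weinberger et al. (2009), Ferrante and Di Benedetto (2013): Hashing and Sparse Codes.** The ensembles that attain our bounds are well known as feature hashing and as sparse or time-hopping codes. Their occupancy and Poisson collision statistics are also known. Our contribution is the converse over all feature distributions.

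- **Belinschi et al. (2009), Bordenave and Guionnet (2013): Heavy-Tailed Matrices.** These works study limiting spectra and the localization of eigenvectors in coordinates. Capacity depends on the first moment of each $\mu_i$, which weak convergence of spectral measures does not control. Theorem 6 treats this quantity directly.

- **Sources of Technique.** The clocks adapt the random-order proof of the Caro–Wei bound (Alon and Spencer, 2016). Conditioning on Gaussian scales in B.2 is a standard method, developed systematically by Eskenazis et al. (2018). The removal of influential vectors in A.2 is a sample-and-prune argument in the style of Kumar et al. (2013). Estimate (C.4) is the single-large-jump principle (Heyde, 1968), reproved here for completeness.
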